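# Which Candidate Is Better? Dominance Between Candidate Trees Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In timed decision making, an agent watches independent candidates, each described by a finite tree of future events, and pays for waiting until it selects one. We ask when one candidate is at least as good as another, whatever independent rivals and waiting costs accompany it. We show that the worst loss from exchanging two candidates is the value of a game played on their two trees alone. Deciding whether this loss is zero is EXPTIME-complete, so no polynomial algorithm exists. This holds even for trees that branch on only two dates and whose expected utilities have the same distribution at every time. Approximating the loss within an inverse-polynomial additive error is PSPACE-complete. For each fixed horizon of at least two, the exact question is coNP-complete. In contrast, a near-linear number of operations decides whether two candidates are interchangeable.

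## Introduction

Reches, Kalech, and Stern (2011) study an agent who must select one of several candidates while news about them keeps arriving. Each candidate is a tree of future events, different candidates depend on different events, and waiting is costly. Their question is when to stop. Since every additional candidate multiplies the work of the optimal algorithm, there is an earlier question: which candidates should be on the list?

For example, suppose an investor has room for one more stock on a watch list and must choose between $A$ and $B$. She does not yet know the other stocks or the cost of waiting. If $A$ is at least as good in all circumstances, she can discard $B$ for good. Comparing price distributions does not settle the matter, because a report can leave a price unchanged and still reveal whether the stock is worth waiting for.

The comparison looks easier than the timing problem. It involves only two trees, and against any single rival each can be evaluated in polynomial time by backward induction. We show that it is provably intractable. This paper:

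1. characterizes the worst loss from replacing $B$ by $A$ as the value of a matching game;
2. proves that dominance is EXPTIME-complete, that approximating the loss is PSPACE-complete, and that dominance is coNP-complete for each fixed horizon of at least two;
3. shows that the rivals needed to refute dominance may have exponentially many joint outcomes; and
4. gives polynomial algorithms for dominance when $B$ has one news date, and for interchangeability of arbitrary trees.

Throughout, the rivals and the waiting cost are independent of the candidate being exchanged. Rivals may have arbitrary real utilities. The hardness of exact dominance persists with a single rival whose utilities lie in $[0,1]$ and a cost of $1/8$ per step.

## Related Work

The model originates with Kalech and Pfeffer (2010). Reches, Kalech, and Stern (2011) give an NP-hardness argument and a pessimistic algorithm, and Kalech and Reches (2015) add an optimistic one. These papers solve a given instance, whereas we compare two candidates across all instances.

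Our question belongs to the comparison of experiments (Blackwell 1953), and we borrow the term *deficiency* from Le Cam (1964). Greenshtein (1996) compares sequential experiments over all sequential decision problems. Renou and Venel (2024) and Whitmeyer and Williams (2024) treat discounted and separable problems. Their basic criteria ask for a garbling, which for explicit finite experiments is a linear program of polynomial size. Our results imply that no such criterion exists for timed decision making. Kim and Obara (2024) and Li and Liu (2026) rank repeated experiments in stopping problems with long horizons or small costs. The closest complexity result we know is the coNP-completeness of zonotope containment (Kulmburg and Althoff 2021), which resembles a single round of our game.

The types in our interchangeability theorem are a known notion, called adapted distribution (Hoover and Keisler 1984; Bartl, Beiglböck, and Pammer 2021) or probabilistic bisimulation (Larsen and Skou 1991). Backhoff-Veraguas et al. (2020) relate it to stopping values for processes with their natural filtrations and general path-dependent payoffs. We allow news that does not show in the values, and use only the payoff of selecting the best candidate.

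Finally, our reduction passes through quantified linear programs (Subramani 2007). Their hardness, Lemma 4, is a tool for which we claim no priority. Its proof combines the bisection of Savitch (1970), base-four stacks as in Siegelmann and Sontag (1995), and the inequalities of McCormick (1976). Related EXPTIME-hardness results concern value iteration (Balaji et al. 2019) and linear constraint loops (arXiv:2612.20477).

## Model Description

Time runs over $0,\dots,h$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, coordinatewise for vectors.

**Definition 1 (candidate tree)** *A candidate tree $A$ is a finite rooted tree with all leaves at depth $h$, positive transition probabilities on its edges, and utilities at its leaves. For a node $n$, $P(n)$ is the probability of reaching $n$, and $u(n)$ is the expected utility given $n$. The random node at time $t$ is $A_t$. Time $t$ is a news date if some node of depth $t-1$ has more than one child.*

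This is the usual candidate tree with its time stamps written out as depths. Input trees are explicit, with rational numbers in binary.

**Definition 2 (environment)** *An environment $E$ consists of a nonempty finite set of rival trees and a cost $\mathcal{CST}_t$, which may depend on $t$ and on the rivals' current nodes. All trees evolve independently. If $R_t$ is the largest expected utility of a rival at time $t$, then*
$$OPT(A,E)=\max_\tau \mathbb E\big[\max(u(A_\tau),R_\tau)-\mathcal{CST}_\tau\big],$$
*where the stopping time $\tau\le h$ observes all the trees.*

Randomized policies do not increase this maximum.

**Definition 3 (dominance)** *The deficiency of $A$ relative to $B$ is*
$$\delta(A,B)=\sup_E\,\big[OPT(B,E)-OPT(A,E)\big].$$
*$A$ dominates $B$ if $\delta(A,B)=0$. Two trees are interchangeable if each dominates the other.*

A rival with a very high sure utility shows that $\delta\ge0$.

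For instance, let $h=2$, and let both stocks end at $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. At time 1, a report reveals whether $A$ is safe (surely 1) or risky (0 or 2). There is no report on $B$. Take a rival worth 1 and a cost of $t/8$. For either stock, stopping at the fixed times $0,1,2$ gains $1,\frac78,1$. Yet $OPT(B,E)=1$, while $OPT(A,E)=\frac{17}{16}$, obtained by waiting for the report and continuing only if it says "risky."

It is convenient to work with a more flexible kind of environment.

**Definition 4 (test)** *A test $T$ is a probability tree of depth $h$, independent of the candidate, with two real labels $r(\omega)$ and $g(\omega)$ at each node. Stopping at the pair $(n,\omega)$ gains $(u(n)-r(\omega))^++g(\omega)$. The optimal expected gain is $OPT(A,T)$.*

**Lemma 1** *$\delta(A,B)=\sup_T[OPT(B,T)-OPT(A,T)]$. The same supremum is obtained from environments with one rival and a linear cost.*

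**Proof:** Every environment is a test: take the product of the rival trees, with $r=R$ and $g=R-\mathcal{CST}$.

Conversely, fix a test. At an internal node $\omega$, let $\bar r$ and $\bar g$ be the expected labels of its child. Choose $c>0$ so large that
$$\lambda(\omega)=\bar g-g(\omega)+c\qquad\text{and}\qquad\mu(\omega)=\lambda(\omega)+r(\omega)-\bar r$$
are positive at all internal nodes.

Build a rival as follows. From $\omega$, it exits to the sure utility $\bar r+\mu/\epsilon$ with probability $\epsilon$, and to the sure utility $\bar r-\lambda/\epsilon$ with probability $\epsilon$. Otherwise it moves as the test does. Leaves of the test have utility $r$. By backward induction, the rival's expected utility at $\omega$ is $r(\omega)$.

With cost $ct$, the gain is $R_\tau+(u-R_\tau)^+-c\tau$, and $\mathbb E R_\tau$ does not depend on the policy. For small $\epsilon$, the middle term is zero after a high exit and $\lambda/\epsilon+O(1)$ after a low exit. Hence, uniformly over policies, the expected gain is a constant plus
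$$\mathbb E\Big[(u-r(\omega_\tau))^++\sum_{t<\tau}(\lambda(\omega_t)-c)\Big]+O(\epsilon),$$
where the expectation is taken in the test. The sum has expectation $\mathbb E g(\omega_\tau)-g(\omega_0)$. The constants are the same for $A$ and $B$, so letting $\epsilon\to0$ proves the claim. ∎

## An Exact Solution

We now eliminate the environment. Let $\mathcal J$ be the set of closed intervals between consecutive values of $u$ on the nodes of $A$ and $B$. If there is only one value, $\mathcal J$ consists of that point.

**Definition 5 (matching game)** *Each root starts with mass 1. Mass that is not stopped at a node passes to its children in proportion to the edge probabilities. In round $t=0,\dots,h$:*

1. *Challenger names an interval $J_t\in\mathcal J$ and a set $S_t$ of depth-$t$ nodes of $B$, which must contain all of them if $t=h$. He stops all the remaining mass on $S_t$. Call the stopped masses $\beta_t(n)$.*
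2. *Matcher stops masses $\alpha_t(n)\ge0$ at the depth-$t$ nodes of $A$, each at most the remaining mass there. The totals must agree: $|\alpha_t|=|\beta_t|$.*
3. *Matcher pays*
$$\max_{r\in J_t}\Big[\sum_n\beta_t(n)(u(n)-r)^+-\sum_n\alpha_t(n)(u(n)-r)^+\Big].$$

*The value is the least total payment that Matcher can guarantee.*

Matcher always has a legal move, and payments may be negative. The bracket is affine on $J_t$, so its maximum is attained at an endpoint.

In our example, let Challenger hold the stock with the report. He stops its safe node at time 1 and uses $r=1$ at time 2, collecting $\frac14-\frac18$. No other play collects more, so the next theorem gives $\delta(B,A)=\frac18$.

**Theorem 1** *The value of the matching game is $\delta(A,B)$. Moreover, for a test $T$ with $L$ leaves, $OPT(B,T)-OPT(A,T)$ is at most the value of the game in which Challenger is restricted to a suitable set of at most $L$ move sequences.*

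**Proof:** (≤) Fix a test. We may assume that every $r(\omega)$ lies between the smallest and largest values of $u$, since clipping $r$ can be compensated in $g$. Take an optimal deterministic policy for $B$. Each path of the test defines a move sequence: $S_t$ is the set of nodes where the policy stops given $\omega_t$, and $J_t$ contains $r(\omega_t)$.

Let Matcher play optimally against these sequences. Her answer $\alpha_t$ depends only on $\omega_t$. Define a policy for $A$ that stops at $(n,\omega_t)$ with probability $\alpha_t(n)$ divided by the remaining mass at $n$. Given the path of the test, this policy stops at $n$ with probability $\alpha_t(n)$. The $g$ terms of the two policies cancel because $|\alpha_t|=|\beta_t|$. The other terms differ by at most Matcher's total payment.

(≥) Let $v$ be the value. A Matcher strategy assigns a vector $\alpha$ to each finite move sequence, and these strategies form a polytope. For a fixed move sequence and a fixed choice of endpoints, the payment is affine in the strategy. By the minimax theorem, there is a distribution over move sequences and endpoints against which every strategy pays at least $v$ in expectation. Matcher's problem separates over Challenger's first move, so we may assume that this move is deterministic.

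Let $T$ be the tree of move sequences of positive probability. Let $r(\omega)$ be the conditional expectation of the current endpoint given $\omega$. Using $r(\omega)$ in place of the endpoint preserves the expected payment, since the bracket is affine on $J_t$. Every strategy defined on $T$ extends to all move sequences. Thus the minimum expected payment on $T$ is at least $v$.

This minimum is a linear program over the randomized policies for $A$ in $T$, with one extra constraint $|\alpha_t|=|\beta_t|$ at each node $\omega$. By linear programming duality, there are multipliers $g(\omega)$ such that dropping these constraints and adding
$$\sum_\omega P(\omega)g(\omega)\big(|\beta_t|-|\alpha_t|\big)$$
to the objective preserves the minimum. The new objective is the gain of the policy $(S_t)$ for $B$ minus the gain of the policy for $A$, in the test labeled by $r$ and $g$. Hence $OPT(B,T)-OPT(A,T)\ge v$, and Lemma 1 completes the proof. ∎

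**Proposition 1** *(a) $\delta(A,B)$ can be computed in exponential time. (b) It can be approximated within $2^{-b}$ in space polynomial in the input size and $b$. (c) For fixed $h$, dominance is in coNP.*

**Proof:** (a) Minimize, over Matcher's polytope, a variable that bounds the payment for every move sequence and choice of endpoints. This linear program has exponential size.

(b) Let $D$ be the length of the range of $u$, and let $\kappa$ be a negative power of two. Consider the grid game in which every $\alpha_t(n)/P(n)$ is a multiple of $\kappa$ and only $|\beta_t|-\kappa\le|\alpha_t|\le|\beta_t|$ is required. Rounding an exact strategy down gives a grid strategy that pays at most $\kappa D$ more per round.

Conversely, Matcher can simulate a grid strategy in the exact game. At each node she stops as much of the prescribed mass as is available, and then she makes up the total arbitrarily. Let $\Delta_t$ be the sum over nodes of the positive part of simulated minus actual remaining mass. In round $t$ she misses at most $\Delta_t$ of the prescribed mass, which costs at most $D\Delta_t$, and she adds at most $\Delta_t+\kappa$. Therefore $\Delta_{t+1}\le2\Delta_t+\kappa$, with $\Delta_0=0$.

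The two values thus differ by at most $2^{h+1}\kappa D$. Depth-first search evaluates the grid game in polynomial space.

(c) Let $N$ be the number of nodes of $A$ and $B$, and take a test in which $B$ gains more. In backward induction, the children of $\omega$ matter only through the average of their value vectors, which have at most $N$ coordinates. By Carathéodory's theorem we can keep at most $N+1$ reweighted children at every node without changing any value.

By Theorem 1, the game restricted to some $(N+1)^h$ move sequences then has positive value. These sequences certify $\delta>0$, and a linear program of polynomial size verifies the certificate. ∎

## Analysis

Our lower bounds use trees that look identical at every fixed time.

**Definition 6 (flat pair)** *Two trees form a flat pair if their utilities lie in $[0,1]$, they have the same two news dates (the second being $h$), $u=\frac12$ at all internal nodes, and their final utilities have the same distribution.*

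For a flat pair, stopping at any fixed time gains the same with either tree, in every environment. The pessimistic algorithm of Reches, Kalech, and Stern therefore builds the same initial decision tree for both. We first show that flat pairs can enforce arbitrary linear inequalities.

**Definition 7 (switch game)** *Let $F(x,w)\in\mathbb R^K$ be affine with integer coefficients and $F(0,0)\ge0$. The switches $x_i\in\{0,1\}$ and the dials $w_j\in[0,1]$ start at zero. In each of $\rho\ge1$ rounds, Challenger turns on some new switches or passes. Unless he passes, Matcher may then raise any dials. Nothing is ever lowered. At the end she pays $\max(0,-F_1,\dots,-F_K)$. The value is $v(F,\rho)$.*

**Lemma 2** *Given $F$, $\rho$ and $h>\rho$, we can construct a flat pair of horizon $h$ with $\delta(A,B)=\theta\,v(F,\rho)$, in time polynomial in $h$ and the size of $F$. Here $\theta>0$, and $1/\theta$ is polynomially bounded in the dimensions of $F$ and the magnitude of its coefficients.*

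**Proof:** Add a switch $x_*$ and two dials $w_p,w_q$, and put
$$G=F(x,w)+F(\mathbf1,\mathbf1)^-x_*-F(\mathbf1,\mathbf1)^+w_p-F(0,0)(1-w_q).$$
Then $G$ vanishes when all its variables are 0 and when all are 1. With $m$ switches and $\ell$ dials in total, we can therefore write
$$G=\sum_{j=1}^{\ell}(1-w_j)a_j-\sum_{i=1}^m(1-x_i)b_i,\qquad \sum_ja_j=\sum_ib_i.$$
Let $\Gamma\ge1$ bound the absolute values of the entries of these vectors, and let $\gamma=1/(8(K+2)m\ell\Gamma)$.

For $a\in\mathbb R^K$, define $\nu(a)$ by starting from the uniform distribution on $\{0,\dots,K+1\}$. For each $r=1,\dots,K$, add $\gamma a^r$, $-2\gamma a^r$, $\gamma a^r$ to the probabilities of $r-1$, $r$, $r+1$. This preserves the total mass and the mean. It increases $\mathbb E(U-r)^+$ by $\gamma a^r$ for $1\le r\le K$, and by zero for $r=0$ and $r=K+1$. All probabilities stay positive when the entries of $a$ are at most $m\ell\Gamma$ in absolute value.

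At time $h-\rho$ the trees branch as follows, and at time $h$ the utility is drawn.

- $B$ has a node for each switch $i$, with probability $1/m$ and utility distribution $\nu(mb_i)$.
- $A$ has a node for each dial $j$, with probability $1/(m\ell)$ and distribution $\nu(m\ell a_j)$. It also has a reserve node, with probability $1-1/m$ and distribution $\nu(0)$.

After dividing the utilities by $K+1$, this is a flat pair.

All payments before round $h$ are zero. If Challenger stops all his mass before round $h$, he collects nothing. Otherwise, interpret stopping a branch of $B$ as turning on its switch, and let $w_j$ be the stopped fraction of branch $j$ of $A$.

When Challenger stops no mass, Matcher cannot move. When he does stop mass, any raising of dials is legal. Indeed, he stops at least $1/m$, the dial branches weigh $1/m$ together, and the reserve supplies the difference. It never has to supply more than $1-1/m$ in total.

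In round $h$ the remaining totals are equal, so the contributions of the uniform distribution cancel. At the point $r/(K+1)$, the bracket equals $-\theta G_r$, where $\theta=\gamma/(K+1)$. It is affine between these points and zero at 0 and 1. Challenger's best interval therefore yields $\theta\max(0,-G_1,\dots,-G_K)$.

If Challenger leaves $x_*$ off, then $G\le F$, so $\delta\ge\theta v(F,\rho)$. Conversely, let Matcher keep $w_p=0$, set $w_q=1$ at her first opportunity, and otherwise follow any strategy for the switch game, ignoring $x_*$. Then $G\ge F$, except that $G=0$ if no opportunity arises. On every play she pays at most $\theta$ times her payment in the switch game. ∎

Challenger may use the switches in any order. The next construction makes this freedom useless to him.

**Definition 8 (quantified linear program)** *A quantified linear program is a statement*
$$\Phi:\quad\exists y_1\,\forall z_1\cdots\exists y_k\,\forall z_k\,\exists y_{k+1}:\quad L_j(y,z)\ge0\ \text{ for all }j,$$
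*where $y_i\in[0,1]^d$, $z_i\in\{0,1\}$, and the $L_j$ are affine with integer coefficients. Its violation $v(\Phi)$ is the value of $\max(0,\max_j(-L_j))$ when the existential player minimizes and the universal player maximizes.*

By compactness, $\Phi$ is true exactly when $v(\Phi)=0$. Let $M\ge1$ bound the sum of the absolute coefficients of each $L_j$, including its constant term.

**Lemma 3** *From $\Phi$ we can construct $F$ in polynomial time such that $v(F,k+1)=0$ if $\Phi$ is true, and in all cases*
$$v(F,k+1)\ge \frac{v(\Phi)}{M(2k+5)}.$$

**Proof:** Use switches $x_0$ and $x_{i,b}$ for $1\le i\le k$ and $b\in\{0,1\}$. Use dials $s_i,y_i,\bar y_i$ for $i\le k+1$, and $z_i,\bar z_i$ for $i\le k$. The inequalities $F\ge0$ are the following, with each equality written as two inequalities per coordinate:
$$s_1\ge x_0,\qquad s_{i+1}\ge s_i+x_{i,b}-1,\tag{1}$$
$$y_i+\bar y_i=s_i\mathbf 1,\qquad z_i+\bar z_i=s_{i+1},\tag{2}$$
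$$z_i\le x_{i,1},\qquad \bar z_i\le x_{i,0},\tag{3}$$
$$L_j(y,z)+M(1-s_{k+1})\ge0.\tag{4}$$
They hold at the origin.

Suppose $\Phi$ is true. To *open stage $i$*, Matcher sets $s_i=1$, chooses $y_i$ by a winning strategy for $\Phi$, and sets $\bar y_i=\mathbf1-y_i$. She opens stage 1 at her first opportunity. While the last opened stage $i\le k$ has a switch $x_{i,b}$ on, she takes the smallest such $b$, sets $z_i=b$ and $\bar z_i=1-b$, and opens stage $i+1$. All other dials stay at zero.

This maintains (1)–(3). Inequality (4) holds by the choice of $M$ until stage $k+1$ is opened, and by the winning strategy afterwards.

Now suppose Matcher can guarantee a payment of at most $\eta$. Challenger can always pass until the end, so every inequality must hold within $\eta$ after every round. Let him turn on $x_0$ in round 1. After round $i$ he reads the current value $\hat y_i$ of $y_i$. If $i\le k$, he chooses an optimal universal reply $b_i$ in $\Phi$ and turns on $x_{i,b_i}$ in the next round.

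After round $i$, (1) gives $s_i\ge1-i\eta$, and (2) gives $\bar y_i\ge1-(i+1)\eta-\hat y_i$ in each coordinate. Dials never decrease, so at the end (2) gives
$$\hat y_i\le y_i\le\hat y_i+(i+2)\eta.$$
Likewise, (2) and (3) give $|z_i-b_i|\le(i+3)\eta$. The final $(y,z)$ is thus within $(k+3)\eta$ of $(\hat y,b)$ in every coordinate.

By (4), $L_j(y,z)\ge-\eta-M(k+1)\eta$. Hence $L_j(\hat y,b)\ge-M(2k+5)\eta$ for all $j$, and $v(\Phi)\le M(2k+5)\eta$. ∎

Searching the game tree does not decide $\Phi$ in polynomial space, because a real move may need exponentially many bits. We use this precision to store a tape.

**Lemma 4** *Deciding the truth of quantified linear programs is EXPTIME-hard.*

**Proof:** Fix a language in EXPTIME. It is decided by a *sweeping machine*, which traverses $N=2^d$ cells $N$ times in alternating directions, with $d$ polynomial in the input length. To see this, mark the head of a one-tape machine on the tape, and execute each move when the sweep runs in its direction. Two sweeps then simulate at least one step. We write symbols as bit strings of fixed length, with zero for the blank, and make the accepting state absorbing.

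*Stacks.* A stack of bits $b_1,b_2,\dots$, listed from the top, has value $s=\sum_i3b_i4^{-i}$ and code $(s,s^2)$. Consider the following relation among variables in $[0,1]$:
$$4s=3b+s',\qquad16q=9b+6p+q',\qquad\max(0,b+s'-1)\le p\le\min(b,s').\tag{5}$$
For $b\in\{0,1\}$ it forces $p=bs'$. If $(s',q')$ is the code of a stack, then $(s,q)$ is the code of that stack with $b$ on top. We use (5) both for pushing and for popping.

For arbitrary $b\in[0,1]$ we have $p-bs'\ge-b(1-b)$. This follows from $p\ge0$ when $s'\le1-b$, and from $p\ge b+s'-1$ otherwise. Consequently,
$$\begin{aligned}16(q-s^2)&=(q'-s'^2)+9b(1-b)+6(p-bs')\\&\ge(q'-s'^2)+3b(1-b).\end{aligned}\tag{6}$$

Suppose that $N$ pops lead from the code of an $N$-bit stack to $(0,0)$. Chaining (6) gives $0\ge\sum_i3\cdot16^{-i}b_i(1-b_i)$, so every popped $b_i$ is a bit. By uniqueness of base-four expansions, these are the bits of the stack.

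*Steps.* A configuration consists of the bits of the control state and, for each bit position of a symbol, a source pair $(s,q)$ and a target pair. A step pops the sources, applies the transition table, and pushes the written bits onto the targets. At the last step of a sweep, it requires the sources to have reached $(0,0)$ and exchanges sources with targets.

Given the $2d$ bits of the step number, all this is expressed by polynomially many linear inequalities with auxiliary variables. To impose an inequality only when certain bits have a given pattern, we add to it a large multiple of their $\ell_1$ distance from that pattern. This distance is affine on the unit cube.

The initial sources contain the input followed by zeros, so their codes have polynomial length. The initial targets are $(0,0)$. The true computation satisfies all the step constraints.

Conversely, every sequence that satisfies them is the true computation, by induction on sweeps. If a sweep starts from the correct configuration, (6) forces all its pops to be correct. The transition table then forces the correct states and written bits, and (5) forces the correct target codes.

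*Bisection.* The existential player names the initial configuration and an accepting configuration as the endpoints of a run of $N^2$ steps. In each of $2d$ stages she names a midpoint, a universal bit selects a half, and conditional equalities copy that half's endpoints into new variables. The last two endpoints must satisfy the step constraints, with the universal bits as the step number.

A winning strategy assigns one configuration to each time, with all consecutive pairs legal. The program is therefore true exactly when the machine accepts. ∎

**Theorem 2** *The following hold, and in each case hardness holds for flat pairs.*

*(a) Deciding whether $A$ dominates $B$ is EXPTIME-complete.*

*(b) Given also an integer $q$ in unary, distinguishing $\delta(A,B)=0$ from $\delta(A,B)\ge1/q$ is PSPACE-complete.*

*(c) For each fixed $h\ge2$, deciding dominance is coNP-complete.*

**Proof:** Proposition 1 gives all three upper bounds. Lemmas 2–4 give hardness in (a).

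(b) Consider a CNF formula with $m$ clauses whose variables $z_1,\dots,z_k$ are set in order. Each variable is marked either as *chosen* or as *random*, meaning a fair coin. It is PSPACE-hard to distinguish formulas that can be satisfied with probability 1 from those that cannot be satisfied with probability above $\frac12$. This follows from Shamir's (1992) public-coin proofs with perfect completeness, by writing the verifier's final check in CNF with additional chosen variables.

Construct $\Phi$ with all $z_i$ universal. Its block $y_i$ contains $c_{i-1},f_{i,0},f_{i,1}$. Its last block contains $c_k$ and a variable $e_C$ for each clause $C$. The constraints are:

- $2c_0\ge1$;
- $f_{i,0}\ge c_{i-1}$ and $f_{i,1}\ge c_{i-1}$ if $z_i$ is chosen;
- $f_{i,0}+f_{i,1}\ge2c_{i-1}$ if $z_i$ is random;
- $c_i\ge f_{i,0}-z_i$ and $c_i\ge f_{i,1}-(1-z_i)$;
- $\sum_Ce_C\ge c_k$, and $e_C\le1-l(z)$ for every literal $l$ of $C$.

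If the failure probability is at least $\frac12$, then $\Phi$ is true. Let $c_i$ be the least failure probability given $z_1,\dots,z_i$, and let $f_{i,b}$ be its value when $z_i=b$. Put $e_C=1$ on a violated clause if there is one, and $e_C=0$ elsewhere.

If the formula can be satisfied with probability 1, the universal player sets the chosen variables by a strategy that achieves this. For a random variable he picks the value with the larger $f_{i,b}$. If all constraints hold within $\eta$, then $c_k\ge\frac12-(2k+1)\eta$. All clauses are satisfied, so also $c_k\le(m+1)\eta$. Thus
$$v(\Phi)\ge\frac1{2(2k+m+2)}.$$
All coefficients are polynomially bounded, so Lemmas 2 and 3 give an inverse-polynomial deficiency.

(c) Given a CNF formula, use a switch for each variable, another switch $x_0$, and dials $e_C$. Require $\sum_Ce_C\ge x_0$, and $e_C\le1-l(x)$ for each literal $l$ of $C$. The one-round switch game has value zero exactly when every assignment violates a clause. Apply Lemma 2 with $\rho=1$. ∎

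By the time hierarchy theorem, part (a) rules out every polynomial-time criterion for dominance, without any unproved assumption.

The rivals in Lemma 1 have extreme utilities. Parts (a) and (c) do not depend on them.

**Proposition 2** *If $A,B$ is a flat pair and $\delta(A,B)>0$, then $B$ gains strictly more than $A$ against some single rival with utilities in $[0,1]$, under the cost $t/8$.*

**Proof:** Take a test in which $B$ gains more, with $r\in[0,1]$. Since $u=\frac12$ before time $h$, the gain of a policy is, up to a common constant,
$$\mathbb E\Big[\sum_{t<\tau}e(\omega_t)+\mathbf1_{\{\tau=h\}}(u-r)^+\Big]\tag{7}$$
for some function $e$ on the internal nodes of the test.

From an internal node $\omega$ of depth $t$, let the rival follow the test with probability $\epsilon$. Let it move to the sure utility 1 with probability
$$\lambda(\omega)=\tfrac14+2\epsilon^{h-t}e(\omega)-2\epsilon\,\mathbf1_{\{t=h-1\}}\big(\bar r-\tfrac12\big),$$
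where $\bar r$ is as in Lemma 1. Otherwise it moves to the sure utility 0. Leaves of the test have utility $r$.

For small $\epsilon$, these probabilities are valid, and the rival's expected utility at internal test nodes is below $\frac12$. After a sure outcome it is optimal to stop at once. Waiting one step at $\omega$ changes the expected current gain by $\epsilon^{h-t}e(\omega)$, plus $\epsilon\,\mathbb E(u-r)^+$ if $t=h-1$. The rival follows the test to depth $t$ with probability $\epsilon^t$. The total gain is therefore $\frac12$ plus $\epsilon^h$ times (7). ∎

A small environment, however, may not suffice.

**Proposition 3** *For every $k$ there is a flat pair of size polynomial in $k$ with $\delta(A,B)\ge1/\mathrm{poly}(k)$, such that $OPT(A,E)\ge OPT(B,E)$ whenever the rivals in $E$ have at most $2^{k-1}$ joint outcomes.*

**Proof:** Apply the construction of Theorem 2(b) to the formula with $k$ random variables and no clauses. It is always satisfied, which gives the lower bound on $\delta$.

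Fix an environment with at most $2^{k-1}$ joint outcomes. By Theorem 1, Matcher needs to answer only $2^{k-1}$ move sequences. Under her strategy in Lemma 3, each sequence produces at most one complete string $z$, regardless of her choices of $y$. Let $Z$ be the set of these strings.

She chooses $c_i$ to be the probability that a uniform completion of $z_1,\dots,z_i$ lies outside $Z$, with the corresponding $f_{i,b}$. Then $c_0\ge\frac12$, the averaging constraints hold, and $c_k=0$ for every string that occurs. She pays nothing. ∎

## Two Polynomial Cases

The two news dates in Theorem 2 cannot be reduced to one.

**Proposition 4** *Suppose $B$ has no news date other than $t$. Then an arbitrary tree $A$ dominates $B$ if and only if*
$$\mathbb E(u(A_t)-r)^+\ge\mathbb E(u(B_t)-r)^+$$
*for every value $r$ of $u$ on the two trees.*

**Proof:** For necessity, let Challenger stop everything in round $t$.

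For sufficiency, piecewise linearity extends the inequality to all real $r$. In particular, the mean of $A$ is at least that of $B$. By Strassen's (1965) theorem for the increasing convex order, there is a variable $U$, distributed as $u(B_t)$ and coupled with $A_t$, such that $\mathbb E[u(A_t)\mid U]\ge U$.

The agent draws $U$ at time $t$ from its conditional distribution given $A_t$. It follows an optimal policy for $B$ with $U$ as the news, selecting $A$ whenever that policy selects $B$. It pays the same cost and receives at least the same expected utility. ∎

For interchangeability, no restriction on the trees is needed.

**Definition 9 (type)** *The type of a leaf is its utility. The type of an internal node is the probability distribution of the type of its child.*

**Theorem 3** *Two trees are interchangeable if and only if their roots have the same type. For trees with $N$ nodes in total, this can be decided with $O(N\log N)$ arithmetic operations and comparisons.*

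**Proof:** By backward induction, the value of a node in any test depends only on its type. This proves sufficiency.

For necessity, we construct, backward in $t$, a test for the times $t,\dots,h$ whose root is not yet labeled. Its *waiting value* $C$ is the optimal gain when stopping at $t$ is forbidden. For $t=h$ we put $C=u$. We maintain that $C$ is injective on the depth-$t$ types occurring in $A$ or $B$, which is clear for $t=h$.

For any real $\xi$, we can label the root so that the value becomes $\max(C,\xi)$. If $t<h$, take $g=\xi$ and $r$ above all utilities. If $t=h$, take $r=g=\xi$.

Let $\xi_1<\dots<\xi_k$ be the values of $C$. A type $\sigma$ at depth $t-1$ is determined by the numbers $\mathbb E_\sigma\max(C,\xi_j)$, because their consecutive differences are
$$(\xi_{j+1}-\xi_j)\Pr\nolimits_\sigma(C\le\xi_j).$$
Create a new root that moves with probability $\pi_j$ to a copy of the test labeled by $\xi_j$. Its waiting value is $\sum_j\pi_j\mathbb E_\sigma\max(C,\xi_j)$. For two distinct types, the difference of these values is a nonzero linear form in $\pi$. Choosing a positive probability vector outside the finitely many resulting hyperplanes makes the new waiting value injective.

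At depth 0, take $\xi$ below all waiting values. Roots of different types now have different optimal gains, so by Lemma 1 they are not interchangeable.

For the algorithm, number the types from the leaves upward. At each node, sort the children by type number and add the probabilities of equal types. Then sort the resulting lists at that depth, giving equal lists equal numbers. The lists have total length at most $N$, so merge sort gives the stated bound. ∎

## Summary and Future Work

We asked when one candidate tree can safely replace another, and answered with a matching game that involves only the two trees. Interchangeability is easy, and so is dominance over a tree with one news date. With two news dates, dominance is EXPTIME-complete and approximating the deficiency within an inverse-polynomial error is PSPACE-complete. These lower bounds hold for trees whose expected utilities have the same distribution at every time.

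Two questions remain open. For utilities in $[0,1]$ and an unbounded horizon, we do not know whether the deficiency can be approximated within any fixed additive error in polynomial time. Also, our hardness of approximation allows rivals with arbitrary utilities, and we have not determined its status when they too are confined to $[0,1]$.

## References

Backhoff-Veraguas, J.; Bartl, D.; Beiglböck, M.; and Eder, M. 2020. All adapted topologies are equal. *Probability Theory and Related Fields* 178.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *ICALP*.

Bartl, D.; Beiglböck, M.; and Pammer, G. 2021. The Wasserstein space of stochastic processes. arXiv:2104.14245.

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Greenshtein, E. 1996. Comparison of sequential experiments. *Annals of Statistics* 24.

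Hoover, D. N., and Keisler, H. J. 1984. Adapted probability distributions. *Transactions of the AMS* 286.

Kalech, M., and Pfeffer, A. 2010. Decision making with dynamically arriving information. In *AAMAS*.

Kalech, M., and Reches, S. 2015. Decision making with dynamic uncertain events. *Journal of Artificial Intelligence Research* 54:233–275.

Kim, D., and Obara, I. 2024. Weighted garbling. arXiv:2410.21694.

Kulmburg, A., and Althoff, M. 2021. On the co-NP-completeness of the zonotope containment problem. *European Journal of Control* 62.

Larsen, K. G., and Skou, A. 1991. Bisimulation through probabilistic testing. *Information and Computation* 94.

Le Cam, L. 1964. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35.

Li, Z., and Liu, T. 2026. Ranking experiments under sequential sampling. arXiv:2608.19897.

McCormick, G. P. 1976. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10.

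*On the termination of linear constraint loops.* 2026. arXiv:2612.20477.

Reches, S.; Kalech, M.; and Stern, R. 2011. When to stop? That is the question. In *AAAI*.

Renou, L., and Venel, X. 2024. Comparing experiments in discounted problems. arXiv:2405.16458.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39.

Siegelmann, H. T., and Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Subramani, K. 2007. On a decision procedure for quantified linear programs. *Annals of Mathematics and Artificial Intelligence* 51.

Whitmeyer, M., and Williams, C. 2024. Comparisons of sequential experiments for additively separable problems. arXiv:2405.13709.
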